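# Necessary and Sufficient Conditions for the Existence of Differentiable Convex Exact Penalties of Local Type

Claude

*Autonomous unpublished manuscript*

A penalty method is called local if the value of the penalized function at a point depends only on the problem data near that point. This paper considers convex programs on a compact convex set with nonempty interior in $\mathbf R^n$, $n\ge2$. The programs are grouped into classes by bounding a Lagrange multiplier and the $C^s$ norms of the data, where $s\ge2$ is real. It is shown that all these classes admit local methods which are convex, exact and differentiable if and only if $s>3$. The gradient can be made locally Hölder continuous with exponent $\beta\in(0,1]$ if and only if $s\ge3+\beta$. The necessity proofs assume neither a formula for the method nor continuous dependence on the data. For uniformly strongly convex objectives, and methods which also preserve the optimal value, both conditions become $s\ge3$.

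## 1. Introduction

Bertsekas [2, Proposition 1] studied the minimization of $f_0+\sum_ip_i[f_i]$ in place of a convex program with objective $f_0$ and constraints $f_i\le0$. Here each $p_i$ is convex, zero on $(-\infty,0]$ and positive elsewhere. He proved that exactness forces the right slopes of the $p_i$ at zero to dominate a Lagrange multiplier, and that strict domination is sufficient. Thus no differentiable penalty of this form is exact unless zero is a multiplier. The theory has since been extended to nonconvex problems [3,6,13], again for penalty terms which measure the violation of the constraints.

The obstruction disappears if the penalty may involve derivatives of the data, as Fletcher [7] and his successors [5] showed. Convexity may then be lost, however. Srivastava and Cortés [16, Example 1] give a convex program for which Fletcher's function is nonconvex for every value of the penalty parameter. This raises the question whether nondifferentiability is a feature of the particular formula in [2], or of every convex exact penalty that can be evaluated from local information.

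The purpose of this paper is to answer that question for methods which must work throughout a $C^s$-bounded class of problems with bounded multipliers, on a compact domain of dimension at least two. For $s\le3$ nondifferentiability cannot be avoided by any local method, even one using derivatives of all orders. For $s>3$ it can be avoided, and for $3<s\le4$ the best possible penalty has exactly two derivatives fewer than the data. Most of the work goes into the necessity of these conditions.

## 2. Problem formulation

Fix a compact convex set $X\subset\mathbf R^n$ with nonempty interior $\Omega$, where $n\ge2$, and fix $m\ge1$. A *problem* $f=(f_0,\dots,f_m)$ is the program

$$\text{minimize } f_0(x)\quad\text{subject to } x\in X,\quad f_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$

The $f_i$ are continuous and convex on $X$, and the feasible set $S$ is nonempty. The optimal value is denoted by $f^*$. A Lagrange multiplier is a vector $y\ge0$ with $\min_X(f_0+\sum_iy_if_i)=f^*$.

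For real $s\ge2$, let $\|h\|_s$ be the usual norm of $C^s(X)$. It is the largest of the supremum norms of the derivatives of orders $0,\dots,\lfloor s\rfloor$ and, when $s$ is not an integer, the Hölder constant of the last of these with exponent $s-\lfloor s\rfloor$. Let $\mathcal P(s,K)$ be the class of problems satisfying the following assumptions.

**A.1.** $f_i\in C^s(X)$ and $\|f_i\|_s\le K$ for $i=0,\dots,m$.

**A.2.** There is a Lagrange multiplier whose components are at most $K$.

Let $\mathcal P_+(s,K)$ be the subclass in which $\nabla^2f_0\succeq K^{-1}I$ on $X$.

A *method* on a class of problems is an arbitrary rule assigning a function $\Phi_f:X\to\mathbf R$ to each problem $f$ of the class. The rule may depend on the class, so that a penalty parameter may be chosen in terms of $K$. The conditions of interest are these.

**C.1.** If two problems $f,g$ of the class coincide near $x\in\Omega$, then $\Phi_f(x)=\Phi_g(x)$.

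**C.2.** Each $\Phi_f$ is convex.

**C.3.** The minimizers of $\Phi_f$ over $X$ are precisely the solutions of (1).

**C.4.** $\min_X\Phi_f=f^*$.

We say that $\Phi_f$ is of class $C^{1,\beta}$ if it is differentiable on $\Omega$ and its gradient is locally Hölder continuous with exponent $\beta$. For $\beta=0$ only differentiability is meant.

The classical example on $\mathcal P(s,K)$ is

$$E(x)=f_0(x)+\gamma\sum_{i=1}^m\max[0,f_i(x)],\qquad\gamma=K+1. \tag{2}$$

It satisfies C.1–C.4, since $E=f_0$ on $S$ and A.2 gives $E\ge f^*+\sum_i\max[0,f_i]$.

The following facts about finite convex functions on $\Omega$ will be used [14, Theorems 10.6, 10.8, 25.5, 25.7]. A pointwise bounded family is equi-Lipschitz on compact sets. A pointwise convergent sequence converges uniformly on compact sets. If its members and its limit are differentiable, then the gradients are continuous and also converge uniformly on compact sets.

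The idea behind the negative results is simple. By C.1, a change of the data in a ball of radius $r$ changes $\Phi_f$ only in that ball. A convex function typically leaves room for a change of order $r^2$ only. On the other hand, a bound on $\|f_0\|_s$ allows $\nabla f_0$ to change by an amount of order $r^{s-1}$. This suggests that $\Phi_f$ cannot make use of $\nabla f_0$ when $s<3$, and can make only limited use of it when $3\le s<4$.

## 3. Conditions for a differentiable exact penalty

**Proposition 1.** *Let $s\ge2$ and $0\le\beta\le1$.*

(a) *There exists for every $K>0$ a method on $\mathcal P(s,K)$ satisfying* C.1–C.3, *with all $\Phi_f$ of class $C^{1,\beta}$, if and only if*

$$s>3\quad\text{and}\quad\beta\le s-3. \tag{3}$$

(b) *There exists for every $K>0$ a method on $\mathcal P_+(s,K)$ satisfying* C.1–C.4, *with all $\Phi_f$ of class $C^{1,\beta}$, if and only if $s\ge3$.*

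*When these conditions hold, the method can be chosen to satisfy* C.4 *and to use only the values and gradients of the data at the point of evaluation.*

**Proof of sufficiency.** Put $\alpha=\min[1,s-3]$ in case (a) and $\alpha=1$ in case (b). Let $D=\max_X|x|$ and $A=(1+16D^2)/\alpha$. For $x,z\in X$ write $d=z-x$, and define

$$\rho(x,z)=(A+|x|^2)|d|^{1+\alpha},\qquad M_i(x,z)=f_i(x)+\langle\nabla f_i(x),d\rangle+c\rho(x,z).$$

With $P(t,r)=\tfrac12\gamma\,(t+\sqrt{t^2+r^2})$, set

$$\Psi(x,z)=M_0(x,z)+\sum_{i=1}^mP[M_i(x,z),\rho(x,z)],\qquad\Phi_f(x)=\min_{z\in X}\Psi(x,z). \tag{4}$$

Condition C.1 is evident. We verify the other properties for large $c$. Both $c$ and the constants $C$ depend only on $X,m,s,K$.

*Convexity.* Write $M_i=f_i(z)+c\rho-B_i$, where $B_i=f_i(z)-f_i(x)-\langle\nabla f_i(x),d\rangle$. Differentiate along a line on which $x'=\xi$ and $d'=\eta$. At a point where $d\ne0$, put

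$$Q=|d|^{1+\alpha}|\xi|^2+|d|^{\alpha-1}|\eta|^2.$$

By the choice of $A$,

$$\rho''\ge2|d|^{1+\alpha}|\xi|^2-8D|d|^\alpha|\xi||\eta|+\alpha A|d|^{\alpha-1}|\eta|^2\ge Q.$$

Furthermore,

$$\begin{aligned}B_i''={}&\big(\nabla^2f_i(z)-\nabla^2f_i(x)-\nabla^3f_i(x)d\big)[\xi,\xi]\\&+2\big(\nabla^2f_i(z)-\nabla^2f_i(x)\big)[\xi,\eta]+\nabla^2f_i(z)[\eta,\eta].\end{aligned} \tag{5}$$

The second line is at most $C(|d||\xi||\eta|+|\eta|^2)\le CQ$. The functions $\rho$ and $B_i$ are continuously differentiable and vanish where $d=0$. On a line, $d$ vanishes identically or at most once. Hence the points with $d=0$ may be ignored in testing convexity. In particular, $\rho$ is convex.

In case (a) the first term in (5) is at most $C|d|^{1+\alpha}|\xi|^2$, so every $M_i$ is convex for large $c$. For $r\ge0$, $P(t,r)$ is a maximum of linear functions $at+br$ with $0\le a\le\gamma$ and $b\ge0$. Therefore $\Psi$ is convex.

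In case (b), for any $\sigma>0$, the first term in (5) is at most

$$C|d||\xi|^2\le\sigma|\xi|^2+\sigma^{-1}C^2|d|^2|\xi|^2\le2\sigma|\xi+\eta|^2+C_\sigma Q.$$

Thus $c\rho-B_i+\sigma|z|^2$ is convex for large $c$, and so is $P(M_i,\rho)+\gamma\sigma|z|^2$. Choose $\sigma$ with $(1+m\gamma)\sigma\le1/(2K)$. Since $f_0(z)-|z|^2/(2K)$ is convex, $\Psi$ is again convex.

In both cases partial minimization gives C.2.

*Exactness.* Since $B_i\le C|d|^2$, we have $M_i\ge f_i(z)+\rho$ for large $c$. Consequently

$$\Psi(x,z)\ge E(z)+\rho(x,z),\qquad\Psi(x,x)=E(x).$$

So $\Phi_f$ has the same minimum and minimizers as $E$, which proves C.3 and C.4.

*Differentiability.* For $d\ne0$, the first $x$-derivatives of $\rho$ and $M_i$ are bounded by $C|d|^\alpha$, and the second by $C|d|^{\alpha-1}$. Also $|\nabla P|\le C$ and $|\nabla^2P(t,r)|\le C/r$ for $r>0$. The chain rule gives

$$|\nabla_x\Psi|\le C|d|^\alpha,\qquad|\nabla^2_x\Psi|\le C|d|^{\alpha-1}.$$

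Hence $\Psi(\cdot,z)$ has an $\alpha$-Hölder gradient, uniformly in $z$. To compare the gradients at $x$ and $x'$, use the second bound if $|x-x'|\le|d|/2$ and the first otherwise.

For $x\in\Omega$, take $z$ attaining the minimum in (4). Then

$$\Phi_f(w)\le\Phi_f(x)+\langle\nabla_x\Psi(x,z),w-x\rangle+C|w-x|^{1+\alpha},\qquad w\in X. \tag{6}$$

By convexity, $\Phi_f$ is differentiable at $x$ with gradient $\nabla_x\Psi(x,z)$. Let $r=|x'-x|$ be small, let $e$ be a unit vector, and put $w=x'+re$. Convexity also gives

$$\Phi_f(w)\ge\Phi_f(x)+\langle\nabla\Phi_f(x),x'-x\rangle+r\langle\nabla\Phi_f(x'),e\rangle.$$

Comparison with (6) yields $|\nabla\Phi_f(x')-\nabla\Phi_f(x)|\le Cr^\alpha$. This proves sufficiency. Necessity is proved in Section 4. ∎

Several ingredients of (4) are known. Minimizing a linearization plus a proximal term gives the forward-backward envelope, whose convexity for convex quadratic smooth parts is treated in [8]. Proximal terms of arbitrary power appear in [10]. Upper models of the constraints are used in the moving balls method [1], and $P$ is the Chen–Harker–Kanzow–Smale smoothing of the positive part. Convexity for nonquadratic data is secured here by the weight $A+|x|^2$.

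The result closest to the sufficiency in (b) is [16, Theorem IV.1]. It shows that Fletcher's function for linear equality constraints can be made convex when the Hessian of the objective dominates a term involving third derivatives. We know of no earlier necessary condition which applies to all local methods.

## 4. Necessity of the conditions

Only the objective will be varied, so the method may have complete knowledge of the constraints. Fix a problem $f$, not necessarily smooth, and a number $\varepsilon>0$. Let $\mathcal H$ be the set of $h\in C^\infty(\mathbf R^n)$ which are convex on $X$ and satisfy $\|h\|_s<\varepsilon$. Let $\mathcal H_+$ consist of those whose Hessian is positive definite on $X$. The set $\mathcal H_+$ is convex, and open with respect to $\|\cdot\|_s$.

Suppose that a method satisfies C.1 and C.2 on the problems

$$(f_0+h,f_1,\dots,f_m),\qquad h\in\mathcal H. \tag{7}$$

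Write $\Phi_h$ for the corresponding functions, so that $\Phi_0$ belongs to the original problem. Only their values on $\Omega$ will matter.

Fix a $C^\infty$ function $\chi$ which equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/2$, and put $\chi_{x,r}(z)=\chi((z-x)/r)$. If $q$ is smooth and its derivatives of orders $0,\dots,k$ vanish at $x$, Taylor's formula gives

$$\|\chi_{x,r}q\|_s=O(r^{k+1-s})\quad\text{as }r\to0. \tag{8}$$

Suppose that $h$, $g$ and the *patch* $h+\chi_{x,r}(g-h)$ lie in $\mathcal H$, and that the closed ball of radius $2r$ about $x$ lies in $\Omega$. The function assigned to the patch is convex. It agrees with $\Phi_g$ at $x$, and with $\Phi_h$ at distance $r$ or more from $x$. Hence, for every unit vector $e$,

$$2\Phi_h(x+re)-\Phi_h(x+2re)\le\Phi_g(x)\le\tfrac12[\Phi_h(x+re)+\Phi_h(x-re)]. \tag{9}$$

**Lemma 1.** (a) *If $s<4$, there is a continuous function $F$ on the open set of triples $(x,h(x),\nabla h(x))$, $x\in\Omega$, $h\in\mathcal H$, such that*

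$$\Phi_h(x)=F(x,h(x),\nabla h(x)). \tag{10}$$

(b) *If $s<3$, then $\Phi_g(x)=\Phi_h(x)$ whenever $g,h\in\mathcal H$, $x\in\Omega$ and $g(x)=h(x)$.*

**Proof.** *Step 1.* Let $h\in\mathcal H_+$ and $\|h_j-h\|_s\to0$. For fixed $x$ and $r$, (9) applies with $g=h_j$ when $j$ is large. Letting $j\to\infty$ and then $r\to0$ gives $\Phi_{h_j}(x)\to\Phi_h(x)$. The convergence is locally uniform, so $(h,x)\mapsto\Phi_h(x)$ is continuous on $\mathcal H_+\times\Omega$.

*Step 2.* Let $k\in\{0,1\}$ and $s<k+3$. Suppose that $g,h\in\mathcal H_+$ have the same derivatives of orders $0,\dots,k$ at $x_0\in\Omega$. We claim that $\Phi_g(x_0)=\Phi_h(x_0)$. If not, we may assume that $\Phi_g(x_0)-\Phi_h(x_0)=2\kappa>0$.

Let $q=g-h$, and let $q_x$ be $q$ minus its Taylor polynomial of degree $k$ at $x$. Thus $q_{x_0}=q$. The map $x\mapsto q_x$ is smooth, with values in the finite-dimensional space $V$ spanned by $q$ and the affine functions. Give $V$ a Euclidean norm, and maximize

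$$W_j(x,w,\tau)=\Phi_{h+w}(x)-\kappa\tau-j\big(|x-x_0|^2+|w-\tau q_x|^2\big)$$

over the compact set

$$|x-x_0|\le\eta,\qquad w\in V,\quad|w-\tau q_x|\le\eta,\qquad0\le\tau\le1.$$

Here $\eta>0$ is so small that $x\in\Omega$ and $h+w\in\mathcal H_+$ throughout the set.

The maximum is at least $W_j(x_0,q,1)=\Phi_h(x_0)+\kappa$. At maximizers, $x\to x_0$ and $w-\tau q_x\to0$ as $j\to\infty$. If $\tau=0$ along a subsequence, the upper limit of those maxima would be at most $\Phi_h(x_0)$, which is impossible. We may therefore fix $j$ and a maximizer $(x,w,\tau)$ at which $\tau>0$ and both inequalities involving $\eta$ are strict.

Varying $x$ alone shows that $\Phi_{h+w}$ is touched from above at $x$ by a smooth function. Being convex, it differs from an affine function by $O(|z-x|^2)$ at points $z$ near $x$.

Choose $\sigma\in(0,2)$ with $\sigma>s-k-1$, and put $\delta=r^\sigma$. By (8), the patch $h+w-\delta\chi_{x,r}q_x$ lies in $\mathcal H_+$ for small $r$. Then (9) gives

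$$\Phi_{h+w-\delta q_x}(x)\ge\Phi_{h+w}(x)-O(r^2).$$

The point $(x,w-\delta q_x,\tau-\delta)$ is admissible and leaves the term multiplied by $j$ unchanged. The value of $W_j$ there exceeds the maximum by at least $\kappa r^\sigma-O(r^2)$, which is positive for small $r$. This contradiction proves the claim.

*Step 3.* By Step 2 with $k=1$, (10) defines $F$ on the triples arising from $\mathcal H_+$. Adding small affine functions to $h$ and using Step 1, we see that these triples form an open set on which $F$ is continuous. They include all triples arising from $\mathcal H$, since one may add a small multiple of $|\cdot-x|^2$ to $h$.

Now let $h\in\mathcal H$ and $x\in\Omega$, and let $r$ be small. Take a smooth convex function $b$ which vanishes on the closed ball of radius $r/8$ about $x$ and has positive definite Hessian outside it. For small $\theta>0$ we have $g=h+\theta b\in\mathcal H$, and $\Phi_g(x)=\Phi_h(x)$ by C.1. For sufficiently small $\theta'>0$, the function $g+\theta'\chi_{x,r}|\cdot-x|^2$ lies in $\mathcal H_+$. By C.1 again,

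$$\Phi_g(z)=F(z,g(z),\nabla g(z))\quad\text{for }z=x\pm re,\ x+2re.$$

Convexity of $\Phi_g$ bounds $\Phi_h(x)$ on both sides by combinations of these three values, as in (9). Letting $\theta\to0$ and then $r\to0$ proves (a).

For (b), add a small multiple of $|\cdot-x|^2$ to both $g$ and $h$. By (a) this changes neither $\Phi_g(x)$ nor $\Phi_h(x)$, and Step 2 applies with $k=0$. ∎

Lemma 1 is related to the nonlinear Peetre theorem of Slovák [15], which reduces local operators to functions of derivatives. Classifications of continuous polynomial local functionals on convex functions are given in [11]. In the present setting, convexity of the output supplies both the continuity and an explicit bound on the order. The penalized maximization in Step 2 is borrowed from the theory of viscosity solutions [4].

Let $\mathcal Q$ be the compact set of convex polynomials $h$ of degree at most two with $\|h\|_s\le\varepsilon/2$.

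**Lemma 2.** *Let $s<4$ and let $Z\subset\Omega$ be compact. The functions $\Phi_h$, $h\in\mathcal Q$, have a common Lipschitz constant on a neighborhood of $Z$. Moreover, there is a constant $C$ such that*

$$|F(x,v,p')-F(x,v,p)|\le C|p'-p|$$

*for $x\in Z$ and all sufficiently small $v,p,p'$.*

**Proof.** The family is pointwise bounded by Lemma 1, which gives the first assertion. Fix a small $\mu>0$ and put $d=(p'-p)/(2\mu)$. Consider the following members of $\mathcal Q$:

$$\ell(z)=v+\langle p,z-x\rangle,\qquad\ell'(z)=v+\langle p',z-x\rangle,\qquad q(z)=\ell(z)+\tfrac12\mu|z-x+d|^2.$$

The value and gradient of $q$ agree with those of $\ell$ at $x-d$, and with those of $\ell'$ at $x+d$. By (10),

$$\begin{aligned}F(x,v,p')-F(x,v,p)={}&[\Phi_{\ell'}(x)-\Phi_{\ell'}(x+d)]+[\Phi_q(x+d)-\Phi_q(x-d)]\\&+[\Phi_\ell(x-d)-\Phi_\ell(x)].\end{aligned} \tag{11}$$

Each bracket is $O(|d|)$ by the first assertion. ∎

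The next two propositions locate the loss of smoothness for methods which preserve the optimal value.

**Proposition 2.** *Let $2\le s<3$, and let* C.1–C.4 *hold on the problems* (7). *Suppose that zero is not a Lagrange multiplier of* (1), *and let $\bar x\in\Omega$ be a solution. Then there is a vector $a\ne0$ such that*

$$\Phi_0(x)\ge f^*+|\langle a,x-\bar x\rangle|,\qquad x\in\Omega. \tag{12}$$

*In particular, $\Phi_0$ is not differentiable at $\bar x$.*

**Proof.** By the optimality condition [14, Theorem 27.4], there is $\xi\in\partial f_0(\bar x)$ with $\langle\xi,z-\bar x\rangle\ge0$ on $S$. Since zero is not a multiplier, $\xi\ne0$. Choose $\lambda_0\in(0,1)$ so that $h(z)=\lambda\langle\xi,x-z\rangle$ belongs to $\mathcal H$ for all $x\in\Omega$ and $|\lambda|\le\lambda_0$. For $z\in S$,

$$f_0(z)+h(z)\ge f^*+(1-\lambda)\langle\xi,z-\bar x\rangle+\lambda\langle\xi,x-\bar x\rangle\ge f^*+\lambda\langle\xi,x-\bar x\rangle.$$

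As $h(x)=0$, Lemma 1(b) and C.4 give

$$\Phi_0(x)=\Phi_h(x)\ge f^*+\lambda\langle\xi,x-\bar x\rangle.$$

Taking $\lambda=\pm\lambda_0$ proves (12). The last assertion follows because $\Phi_0(\bar x)=f^*$. ∎

Proposition 2 carries the nondifferentiability conclusion of [2] over to arbitrary local methods. Unlike [2], it requires exactness under small perturbations of the objective. Some such requirement is indispensable here. On a class consisting of one problem, $f^*$ plus the squared distance to the solution set is differentiable and satisfies C.1–C.4.

**Proposition 3.** *Let $3\le s<4$, and let* C.1–C.4 *hold on the problems* (7). *Suppose that* (1) *has distinct solutions $x^+,x^-\in\Omega$ whose midpoint lies on the boundary of $S$. Then there are a unit vector $\nu$ and a number $c_0>0$ such that, for all small $t>0$,*

$$\Delta(t):=\max_\pm\Phi_0(x^\pm+t\nu)-f^*\ge\begin{cases}c_0\,t&\text{if }s=3,\\ c_0\,[t/\ln(1/t)]^{s-2}&\text{if }3<s<4.\end{cases} \tag{13}$$

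**Proof.** Place the origin at the midpoint, so that $x^\pm=\pm Re$ with $|e|=1$. Let $\nu$ be a unit vector with $\langle\nu,z\rangle\le0$ on $S$. Then $\nu\perp e$. For small $t>0$, $H>0$ and $\lambda\ge0$, define members of $\mathcal Q$ by

$$\ell_\lambda(z)=\lambda(t-\langle\nu,z\rangle),\qquad h_\lambda(z)=\ell_\lambda(z)+\tfrac12H(|z-t\nu|^2-R^2).$$

Constants $C$ below are independent of all the small parameters.

The points $x^\pm$ solve the problem perturbed by $\ell_\lambda$, with value $f^*+\lambda t$. Also $h_\lambda\ge\lambda t-HR^2/2$ on $S$. Hence

$$\Delta(t)\ge0,\qquad\Phi_{\ell_\lambda}(x^\pm)\le f^*+Ct,\qquad\Phi_{h_\lambda}(t\nu)\ge f^*+\tfrac12\lambda t-CH. \tag{14}$$

The rest of the proof uses only C.1, C.2 and (14).

Put $z_u=ue+t\nu$ and $U(u,\lambda)=\Phi_{h_\lambda}(z_u)-f^*$ for $|u|\le R$. At $z_{\pm R}$ the functions $h_\lambda$ and $\ell_\lambda$ both vanish, and their gradients differ by a vector of length $HR$. By Lemma 2,

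$$U(\pm R,\lambda)\le\Phi_{\ell_\lambda}(z_{\pm R})-f^*+CH.$$

For $\lambda=0$ we combine this with convexity in $u$. For general $\lambda$ we combine it with (14) and the common Lipschitz constant. The results are

$$U(u,0)\le\Delta(t)+CH,\qquad U(\pm R,\lambda)\le Ct+CH. \tag{15}$$

Let $r$ be small, with $R/r$ an integer, and set $H=r^{s-2}$ and $\delta=br^{s-1}$. The patch of $h_\lambda$ with $h_{\lambda+\delta}$ at $z_u$ differs from $h_\lambda$ by

$$-\delta\,\chi_{z_u,r}(z)\langle\nu,z-z_u\rangle.$$

By scaling, this term has Hessian of norm at most $C_0\delta/r=C_0bH$, and $C^s$ norm at most $C_0\delta r^{1-s}=C_0b$. Here $C_0$ depends only on $\chi$ and $s$. Fix $b>0$ with $C_0b<\min[1,\varepsilon/2]$. The patch then belongs to $\mathcal H$, and (9) gives

$$U(u,\lambda+\delta)\le\tfrac12[U(u+r,\lambda)+U(u-r,\lambda)],\qquad|u|\le R-r. \tag{16}$$

Thus $U$ is a subsolution of a discrete heat equation in which $\lambda$ plays the role of time.

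Let $T\ge r^2$ be small. Put $\kappa=R/T$, $N=\lfloor T/r^2\rfloor$ and

$$\psi_j(u)=\frac{\cosh(\kappa u)\,[\cosh(\kappa r)]^j}{\cosh(\kappa R)}.$$

We have $\tfrac12bTr^{s-3}\le N\delta\le bT$, so all the values $\lambda=j\delta$ with $j\le N$ are small. Moreover $\psi_j(\pm R)\ge1$, and $\psi_{j+1}(u)$ is the average of $\psi_j(u+r)$ and $\psi_j(u-r)$. Induction on $j$, using (15) and (16), gives

$$U(u,j\delta)\le\Delta(t)+CH+Ct\,\psi_j(u)$$

for $j\le N$ and all integer multiples $u$ of $r$ in $[-R,R]$.

From $\cosh w\le\exp(w^2/2)$ we obtain $\psi_N(0)\le2\exp(-R^2/(2T))$. Taking $u=0$ and $j=N$, and using the last inequality in (14), we find

$$\Delta(t)\ge\tfrac14bTt\,r^{s-3}-Cr^{s-2}-Ct\exp(-R^2/(2T)).$$

Choose $r$ between $\theta Tt/2$ and $\theta Tt$, with $R/r$ an integer, where $\theta>0$ is a sufficiently small constant. Then $r^2\le T$, and for a constant $c_1>0$,

$$\Delta(t)\ge c_1(Tt)^{s-2}-Ct\exp(-R^2/(2T)).$$

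If $s=3$, a sufficiently small fixed $T$ gives (13). If $3<s<4$, take $T=R^2/[2\ln(1/t)]$. The last term is then $Ct^2$, which is negligible compared with the first. ∎

When zero is not a multiplier, every solution lies on the boundary of $S$. For $s=3$, Proposition 3 then says that $\Phi_0$ is differentiable at no more than one solution in $\Omega$.

We now complete the proof of Proposition 1. The remaining difficulty is that part (a) does not assume C.4.

**Proof of necessity in Proposition 1.** Assume that $0\in\Omega$, and fix a unit vector $\nu$. Take $\varepsilon=1$, $f_1(x)=\langle\nu,x\rangle$, and $f_i=-1$ for $i\ge2$. There is a point $\hat x\in X$ at which all constraints are strict. Each problem (7) therefore has a multiplier $y$, and $\sum_iy_i|f_i(\hat x)|$ is at most the oscillation of $f_0+h$ on $X$. Thus, for smooth $f_0$, all these problems lie in one class $\mathcal P(s,K)$.

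For (b), take

$$f_0(x)=\tfrac12|x|^2-\langle\nu,x\rangle. \tag{17}$$

The problems (7) then lie in one class $\mathcal P_+(s,K)$. Proposition 2, with $\bar x=0$, excludes $s<3$.

For (a), take $f_0=0$, and suppose that a method exists although (3) fails. If $s<3$, every $\mathcal P(3,K)$ is contained in some $\mathcal P(s,K')$. It is therefore enough to consider two cases: $s=3$ with $\beta=0$, and $3<s<4$ with $\beta>s-3$.

For small $v$, put $\varphi(v)=F(0,v,0)$. This function is continuous. Every feasible point is optimal for a constant objective, so C.3 gives

$$F(x,v,0)=\varphi(v),\qquad x\in S\cap\Omega. \tag{18}$$

*Step 1. For small $v$ and small $\lambda\ge0$, we have $F(0,v,-\lambda\nu)=\varphi(v)$.*

Use (11) with $x=0$, $p=-\lambda\nu$ and $p'=-\lambda'\nu$. As $\lambda'\to\lambda$, the functions $\ell'$ and $q$ tend to $\ell$ and $\ell+\mu|\cdot|^2/2$. The origin is optimal for both limiting objectives, so their penalized functions have zero gradient there. By Lemma 1 and the locally uniform convergence of gradients, each bracket in (11) is $o(|\lambda'-\lambda|)$. Hence $F(0,v,-\lambda\nu)$ has derivative zero in $\lambda$, as required.

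Since the origin is optimal whenever $\nabla h(0)=-\lambda\nu$ with $\lambda\ge0$, it follows that

$$\min\Phi_h=\varphi(h(0)) \tag{19}$$

for all such $h\in\mathcal H$ with $h(0)$ and $\lambda$ small.

*Step 2. There is no open interval $I$ of small values on which $\varphi$ is nonincreasing.*

Mollify $\max[y_1,\tfrac12|y_2|-\tfrac14]$ with a symmetric kernel of small support. The result is a smooth convex function $\omega$ on $\mathbf R^2$ whose derivatives of every positive order are bounded. It equals $y_1$ near the origin and $\tfrac12|y_2|-\tfrac14$ near $(0,\pm1)$.

Let $x\in\Omega$, and let $v$ and $p\ne0$ be small. Choose a unit vector $e\perp p$, put $r=|p|^{1/s}$, and define

$$h(z)=v+|p|\,r\,\omega\!\left(\frac{\langle p,z-x\rangle}{|p|\,r},\frac{\langle e,z-x\rangle}{r}\right).$$

Then $\|h-v\|_s\le C|p|r^{1-s}=Cr$, so $h\in\mathcal H$. Convexity of $\Phi_h$ and (10) show that, for at least one choice of sign,

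$$F(x,v,p)\le F\big(x\pm re,\ v+\tfrac14|p|r,\ \pm\tfrac12|p|e\big).$$

Start with $x$ in the interior of $S$, $v\in I$ and $p\ne0$ sufficiently small, and iterate this inequality. Since $|p|$ is halved each time, the total change of $x$ is $O(|p|^{1/s})$ and the total increase of $v$ is $O(|p|)$. By continuity and (18),

$$F(x,v,p)\le\varphi(v_\infty)\quad\text{for some }v_\infty\in I,\ v_\infty>v.$$

Now consider the objective $q(z)=v+\langle p,z-x\rangle+\mu|z-x|^2/2$, with $\mu>0$ small and fixed. For small $p$ its only minimizer on $S$ is $x-p/\mu$. At this point $q$ has gradient zero and a value $v_*\in I$ with $v_*<v$. If $\varphi$ were nonincreasing on $I$, we would have

$$\Phi_q(x)=F(x,v,p)\le\varphi(v_\infty)\le\varphi(v_*)=\min\Phi_q.$$

This contradicts C.3, because $x$ is not a solution.

*Step 3. Averaging.* Choose $x^\pm=\pm Re\in\Omega$, with $R>0$ and $e$ a unit vector orthogonal to $\nu$. For a small constant objective $a$, put

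$$\Delta_a(t)=\max_\pm\Phi_a(x^\pm+t\nu)-\varphi(a),\qquad0<t\le t_0,$$

where $t_0$ is small and fixed. This quantity is continuous in $a$, and $0\le\Delta_a(t)\le Ct$ by Lemma 2. Since $x^\pm$ minimize $\Phi_a$, we have $\Delta_a(t)=o(t)$ and $\Delta_a(t)=O(t^{1+\beta})$ for each $a$.

The sets $\{a:\Delta_a(t)\le jt^{1+\beta}\text{ for all }t\le t_0\}$, $j=1,2,\dots$, are closed and cover all small $a$. By Baire's theorem one of them contains an open interval. By Step 2 this interval contains points $a_0<a_1$ with $L:=\varphi(a_1)-\varphi(a_0)>0$. Define

$$\bar\Phi_h(x)=\frac1L\int_{a_0}^{a_1}\Phi_{h+a}(x)\,da,\qquad\bar\varphi(v)=\frac1L\int_{a_0}^{a_1}\varphi(v+a)\,da.$$

With a smaller $\varepsilon$, the functions $\bar\Phi_h$ satisfy C.1 and C.2 on $\Omega$. The function $\bar\varphi$ is continuously differentiable with $\bar\varphi'(0)=1$, so $\tfrac12\le\bar\varphi'\le2$ near zero.

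For the functions in the proof of Proposition 3 we have $\nabla h_\lambda(0)=-(\lambda+Ht)\nu$ and $h_\lambda(0)\ge\lambda t-HR^2/2$. Thus C.3 and (19) give

$$\bar\Phi_{\ell_\lambda}(x^\pm)=\bar\varphi(\lambda t)\le\bar\varphi(0)+2\lambda t,$$

$$\bar\Phi_{h_\lambda}(t\nu)\ge\bar\varphi(h_\lambda(0))\ge\bar\varphi(0)+\tfrac12\lambda t-HR^2.$$

Also $\bar\Phi_0\ge\bar\varphi(0)$. Hence $\bar\Phi$ satisfies (14) with $\bar\varphi(0)$ in place of $f^*$, and therefore satisfies (13).

On the other hand, the left side of (13) for $\bar\Phi$ is at most $L^{-1}\int_{a_0}^{a_1}\Delta_a(t)\,da$. This is $o(t)$ by dominated convergence, and $O(t^{1+\beta})$ by the choice of the interval. The first estimate contradicts (13) when $s=3$. The second contradicts it when $3<s<4$, since $1+\beta>s-2$. ∎

The iteration of orthogonal steps in Step 2 was suggested by the game of Kohn and Serfaty [12] for motion by curvature.

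The proofs of Propositions 2 and 3 use C.3 and C.4 only through the following weaker property.

**C′.** $\Phi_f\ge f^*$, with equality at every solution of (1).

Consequently these propositions also cover penalties with auxiliary variables, a device used for example in [9]. Suppose that $\Phi_f(x,w)$ is jointly convex and local in $x$. Suppose also that it is bounded below by $f^*$, and that for each solution $x$ it attains $f^*$ at some $w$. Then $\inf_w\Phi_f(x,w)$ satisfies C.1, C.2 and C′, and the lower bounds (12) and (13) pass to $\Phi_f$ itself.

The same observation shows that, for $s<3$ and continuous methods, it does not help to choose the penalty parameter separately for each problem.

**Proposition 4.** *Let $2\le s<3$. Keep the constraints used with* (17), *and let $\mathcal B$ be a sufficiently small open ball in $C^s(X)$ about the objective* (17). *Let $\Phi^c$, $c=1,2,\dots$, be methods satisfying* C.1 *on these problems, each jointly continuous in the objective and in $x$. Then for a dense set of objectives in $\mathcal B$ there is no $c$ for which $\Phi^c_f$ is convex, is differentiable on $\Omega$, and satisfies* C′.

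**Proof.** Each objective in $\mathcal B$ is strongly convex. Its problem has a unique solution, which lies in $\Omega$ and depends continuously on the objective, and zero is not a multiplier. Hence the set $G_c$ of objectives for which $\Phi^c_f$ is convex and satisfies C′ is closed in $\mathcal B$.

At an interior point of $G_c$, Proposition 2 shows that $\Phi^c_f$ is not differentiable. The objectives for which $c$ succeeds therefore lie in the boundary of $G_c$, which is nowhere dense. Baire's theorem completes the proof. ∎

For $s>3$, the methods (4) with $K=1,2,\dots$ provide a differentiable convex exact penalty for every problem with $C^s$ data and a Lagrange multiplier. When the parameter may depend on the individual problem, the endpoint $s=3$ is not decided by our results. Nor do we know whether the logarithm in (13) can always be removed. Neither question affects Proposition 1.
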